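# Conservative Algorithms and Dimension-Free Bounds for Leave-One-Out Cross-Validation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask by what *factor* the leave-one-out estimate can understate the true error of a learning algorithm when the hypothesis class is unrestricted and no stability bound is known. For training error minimization with a fixed tie-breaking order, and for Bayesian algorithms with any prior and temperature, we show that the answer on $m$ examples is $\ln m$. More precisely, the expected ratio of the true error to the leave-one-out estimate plus $1/m$ is at most $1+\ln(m+1)$, for every distribution. At any fixed confidence $1-\delta$, the best possible factor is asymptotically $\ln m/\ln\frac{1}{1-\delta}$.

For classes of VC dimension $d$ the worst-case factor has order $\log d+\log\log m$, exponentially smaller than that of the training error. At temperature $T$ it is at most $2+1/T$. We also determine, up to constants, the worst-case failure probability of any error bound that is monotone in the number of leave-one-out mistakes, and show that ten-fold cross-validation can be off by a factor of order $m$. The upper bounds come from one inequality, which extends the unbiasedness of leave-one-out and is proved with a random tournament.

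## 1 Introduction and Motivation

Cross-validation is most needed when the hypothesis class is so rich that the training error is uninformative. The general guarantees for the leave-one-out estimate say little about this situation. One line of work, going back to Devroye and Wagner [7], assumes that deleting an example barely changes the hypothesis or its loss (see [4] and the survey [12]). Kearns and Ron [10] weakened this assumption to error stability, and obtained *sanity-check bounds* for training error minimization and for Bayesian algorithms. Their bounds contain a term $\tilde O(\sqrt{d/m})$, where $d$ is the VC dimension, so they apply only where the training error is already reliable. These results, and the recent minimax bounds of Nachum, Urbanke and Weinberger [14], concern the *difference* between the estimate and the true error.

No dimension-free bound on that difference is possible. Let the input be an infinite string of fair bits, let every label be 0, and let the algorithm output the first input coordinate that agrees with all $m$ labels. The training error is 0 and the true error is $1/2$. Consider the $m+1$ patterns with at most one mistake that a coordinate can show on the sample. They first appear in uniformly random order, and the test on the $i$th example fails exactly when the pattern with its mistake at $i$ appears before the perfect pattern. Hence the leave-one-out estimate is uniformly distributed on $\{0,1/m,\dots,1\}$.

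Still, in this example the estimate is rarely *much* too small: it falls below $\eta$ with probability about $\eta$. This suggests our question. *For the algorithms studied by Kearns and Ron, but over arbitrary classes, does a small leave-one-out estimate certify a small true error? If so, up to what factor?*

We show that it does, with the factor $\ln m$. Kearns and Ron observed that for their algorithms, adding an example cannot hurt the prediction on that same example. We use a two-example counterpart: if two new examples are both classified correctly, adding one cannot hurt the prediction on the other. This holds for Bayesian algorithms, and for training error minimization when ties are broken by a fixed order. It implies that with probability at least $1-\delta$,

$$
\text{true error}\;\le\;\Big(\text{leave-one-out estimate}+\frac1m\Big)\cdot\frac{1+\ln(m+1)}{\delta}.
$$

The logarithm is necessary, and its leading constant is exact. For a class of VC dimension $d$, it improves to $\ln D+O(1)$, where $D=d\ln(em/d)$. The corresponding factor for the training error can be of order $D$ itself [2]. On this scale, leave-one-out is exponentially better than the training error.

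The closest dimension-free results we know come from sample compression and scenario optimization. Gärtner and Welzl [8] equate the *expected* error with the expected fraction of examples whose deletion changes the solution. Campi and Garatti [5] bound the error by the observed fraction of such examples, under a *non-degeneracy* assumption that these examples alone reproduce the solution. Later bounds drop that assumption, but count instead the size of a whole subsample that reproduces the solution [6, 9]. For a consistent algorithm with a fixed order, any such subsample contains all the leave-one-out mistakes, and it may be far larger. Our bounds use only the number of mistakes, and our lower bounds show that this number cannot simply be substituted into the compression bounds.

Our proof borrows an idea from Barber, Candès, Ramdas and Tibshirani [3]. They applied Landau's bound on tournament scores [11] to leave-two-out fits, to prove marginal coverage for the jackknife+, a modified prediction interval. We use a randomized tournament, and its entire score sequence, to analyze the unmodified estimate jointly with the error of the full-sample hypothesis.

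Section 2 fixes notation. Section 3 proves the main inequality and the dimension-free bounds. Section 4 treats the VC dimension, the temperature, the exact dependence on $\delta$, and $k$-fold cross-validation. Section 5 gives the lower bounds, and Section 6 discusses limitations and open problems.

## 2 Preliminaries

Examples $z=\langle x,y\rangle$ are drawn independently from an arbitrary distribution. A hypothesis $h$ *errs* on $z$ if $h(x)\ne y$, and is *correct* on $z$ otherwise. Its true error is $\epsilon(h)$ and its training error is $\hat\epsilon(h)$. For a sample $S=(z_1,\dots,z_m)$, we write $S^i$ for $S$ without $z_i$, $S^{ij}$ for $S$ without $z_i$ and $z_j$, and $S+z$ for $S$ with $z$ added. All sets and maps are assumed measurable.

An algorithm $A$ may be randomized. The distribution $\mu_S$ of its output $A(S)$ does not depend on the order of $S$, and every call uses fresh random bits. We set

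$$
p(S,z)=\Pr[A(S)\text{ errs on }z].
$$

Let $K(S)$ be the number of $i$ for which $A(S^i)$ errs on $z_i$. Given $S$, this is a sum of independent Bernoulli variables with means $p(S^i,z_i)$, and it is independent of $A(S)$. For a random sample $S_m$ of size $m$, write $K_m=K(S_m)$ and $\epsilon_m=\epsilon(A(S_m))$. The leave-one-out estimate is $\hat\epsilon_{\rm cv}=K_m/m$. We study the *underestimation factor*

$$
R_m=\frac{(m+1)\,\epsilon_m}{K_m+1}.
$$

We write $L(n)=\sum_{j=1}^n 1/j\le 1+\ln n$.

Three known facts will be used. The first is a consequence of Landau's inequalities [11]. Recall that a tournament is an orientation of a complete graph.

**LEMMA 2.1** *Let $s_1,\dots,s_n$ be the out-degrees of a tournament. If $\varphi$ is convex, then $\sum_i\varphi(s_i)\le\sum_{k=0}^{n-1}\varphi(k)$. If $\varphi$ is nonnegative and nonincreasing, then $\sum_i\varphi(s_i)\le2\sum_{k=0}^{n-1}\varphi(k)$.*

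PROOF: Arrange that $s_1\le\dots\le s_n$. The first $j$ vertices span $\binom j2$ edges, so $s_1+\dots+s_j\ge0+1+\dots+(j-1)$, with equality for $j=n$. Thus $(0,\dots,n-1)$ majorizes $(s_1,\dots,s_n)$, and Karamata's inequality gives the first claim. The same count gives $s_j\ge\lfloor j/2\rfloor$, which yields the second. □(Lemma 2.1)

Second, if $Q$ is a sum of independent Bernoulli variables with means $p_j$, then

$$
\mathrm E\Big[\frac1{Q+1}\Big]=\int_0^1\prod_j(1-p_jv)\,dv\le\int_0^\infty e^{-v\mathrm E[Q]}\,dv=\frac1{\mathrm E[Q]}.\tag{1}
$$

The third is the relative deviation bound of Vapnik [15], in the form given in [1]. It is needed only in Section 4.1.

**THEOREM 2.1** *Let $H$ be a class of boolean functions of VC dimension $d$, where $1\le d\le m$. For every $t>0$, the probability that some $h\in H$ has $\epsilon(h)-\hat\epsilon(h)>t\sqrt{\epsilon(h)}$ is at most $4(2em/d)^de^{-mt^2/4}$.*

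## 3 Dimension-Free Bounds via Tournaments

We first isolate the property that we need. Its name is taken from on-line learning [13].

**DEFINITION 3.1** *An algorithm is* conservative *if $\mu_{S+z}(B)\ge\mu_S(B)$ for every sample $S$, every example $z$, and every set $B$ of hypotheses that are correct on $z$.*

A deterministic algorithm is conservative if it keeps its hypothesis whenever that hypothesis is correct on the added example. Nothing is required when it errs. Two families of algorithms have this property.

**DEFINITION 3.2** *An* ordered minimizer *fixes a linear order on a class $H$ and a penalty $c:H\to\mathbb R$, possibly zero. It outputs the first $h$ that minimizes the number of training mistakes plus $c(h)$; we assume that this $h$ exists.*

*A* Bayesian algorithm *[10] fixes a prior $\mathcal P$ and a temperature $T>0$. With $\theta=e^{-1/T}$, its output has density proportional to $\theta^{\,\text{number of training mistakes}}$ with respect to $\mathcal P$. For countable $H$ we also allow the limit $T=0$.*

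The order, penalty, prior and temperature may be chosen with $m$ in mind, provided they stay fixed when an example is deleted.

**LEMMA 3.1** *Ordered minimizers and Bayesian algorithms are conservative. Every conservative algorithm satisfies*

$$
p(S+z',z)\le p(S,z)+p(S,z')\qquad\text{for all }S,z,z'.\tag{2}
$$

PROOF: If the first minimizer is correct on the added example, its cost is unchanged and no other cost decreases, so it remains the first minimizer. For a Bayesian algorithm with $T>0$,

$$
\frac{d\mu_{S+z}}{d\mu_S}(h)=\frac{\theta^{\,\mathbf 1[h\text{ errs on }z]}}{1-(1-\theta)p(S,z)},\tag{3}
$$

which is at least 1 when $h$ is correct on $z$. The case $T=0$ follows in the limit.

For (2), let $B$ be the set of hypotheses correct on both $z$ and $z'$. Then $1-p(S+z',z)\ge\mu_{S+z'}(B)\ge\mu_S(B)\ge1-p(S,z)-p(S,z')$. □(Lemma 3.1)

We can now state the main inequality.

**THEOREM 3.1** *Let $A$ be conservative, or more generally let it satisfy (2). Let $\varphi:\{0,\dots,m\}\to[0,\infty)$ be nonincreasing and convex. Then*

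$$
(m+1)\,\mathrm E[\epsilon_m\,\varphi(K_m)]\;\le\;\mathrm E\Big[\sum_{k=0}^{K_{m+1}-1}\varphi(k)\Big].\tag{4}
$$

*Without convexity, the inequality holds with the right side doubled.*

For $\varphi\equiv1$, (4) is an equality, namely the familiar unbiasedness of leave-one-out. That identity relates the error at one sample size to the estimate at the next, and only through their means. The left side of (4) involves the error and the estimate *on the same sample*, and a decreasing $\varphi$ lets us concentrate on the samples where the estimate is small.

PROOF: Draw a sample $U=(z_1,\dots,z_{m+1})$, and for $i\ne j$ set

$$
a_i=p(U^i,z_i),\qquad b_{ij}=p(U^{ij},z_j).
$$

Given $U$, the count $K(U^i)$ is a sum of independent Bernoulli variables with means $b_{ij}$, $j\ne i$. Its conditional distribution depends only on $U^i$. Since $z_i$ is independent of $U^i$, we have $\mathrm E[a_i\mid U^i]=\mathrm E[\epsilon(A(U^i))\mid U^i]$. Each $U^i$ is distributed as $S_m$, and $\epsilon_m$ and $K_m$ are independent given $S_m$. Therefore

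$$
(m+1)\,\mathrm E[\epsilon_m\varphi(K_m)]=\mathrm E\Big[\sum_{i=1}^{m+1}a_i\,\mathrm E[\varphi(K(U^i))\mid U]\Big].\tag{5}
$$

Fix $U$. Applying (2) to $U^{ij}$ gives $a_j\le b_{ij}+b_{ji}$. Let $\pi_{ij}=b_{ij}/(b_{ij}+b_{ji})$, or $1/2$ if the denominator vanishes. Then

$$
\pi_{ij}+\pi_{ji}=1\qquad\text{and}\qquad a_j\pi_{ij}\le b_{ij}.\tag{6}
$$

Now build a random tournament, making all choices independently. Put each $i$ into a vertex set $V$ with probability $a_i$, and orient each pair as $i\to j$ with probability $\pi_{ij}$. Let $s_i$ be the number of $j\in V\setminus\{i\}$ with $i\to j$.

The variable $s_i$ is independent of the event $i\in V$, and is a sum of independent Bernoulli variables with means $a_j\pi_{ij}$. By (6), it is stochastically dominated by $K(U^i)$. As $\varphi$ is nonincreasing, the $i$th term in (5) is at most $\mathrm E[\mathbf 1[i\in V]\varphi(s_i)\mid U]$. Hence

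$$
(m+1)\,\mathrm E[\epsilon_m\varphi(K_m)]\le\mathrm E\Big[\sum_{i\in V}\varphi(s_i)\Big].\tag{7}
$$

The numbers $s_i$, $i\in V$, are the out-degrees of a tournament on $V$, and $|V|$ is distributed as $K_{m+1}$. Lemma 2.1 gives both claims. □(Theorem 3.1)

Taking $\varphi(k)=1/(k+1)$ and applying Markov's inequality gives the bound announced in the introduction.

**THEOREM 3.2** *For every conservative algorithm and every distribution, $\mathrm E[R_m]\le L(m+1)$. In particular, with probability at least $1-\delta$,*

$$
\epsilon_m\le\Big(\hat\epsilon_{\rm cv}+\frac1m\Big)\frac{1+\ln(m+1)}\delta .
$$

More generally, we may announce the bound $u_k/m$ upon seeing $k$ mistakes, for any nondecreasing sequence $u$.

**THEOREM 3.3** *Let $0<u_0\le u_1\le\dots\le u_m$. For every conservative algorithm and every distribution,*

$$
\Pr\big[\epsilon_m\ge u_{K_m}/m\big]\le2\sum_{k:\,u_k\le m}\frac1{u_k}.
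$$

PROOF: Let $\varphi(k)=\mathbf 1[u_k\le m]/u_k$. On the event in question, $u_{K_m}\le m$ and $(m+1)\epsilon_m\varphi(K_m)\ge1$. Apply the second claim of Theorem 3.1. □(Theorem 3.3)

For instance, $\sum_{k\ge0}1/((k+1)\ln^2(k+2))<4$. So with probability at least $1-\delta$,

$$
\epsilon_m\le\frac{8\,(K_m+1)\ln^2(K_m+2)}{\delta\,m},
$$

which has no logarithm of $m$ when few mistakes are seen. For a perfect score, the convex function $\varphi(k)=\mathbf 1[k=0]$ gives

$$
\Pr[\hat\epsilon_{\rm cv}=0\text{ and }\epsilon_m\ge\epsilon]\le\frac1{(m+1)\epsilon}.\tag{8}
$$

## 4 Sharper Bounds and Applications

Theorem 3.2 ignores both the hypothesis class and the temperature. We now show how each can reduce the logarithm. We then replace Markov's inequality by an asymptotically exact bound, and finally consider deleting more than one example at a time.

### 4.1 Application to Classes of Finite VC Dimension

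**THEOREM 4.1** *Let $A$ be a conservative algorithm using a boolean class of VC dimension $d$, where $1\le d\le m$, and let $D=d\ln(em/d)$. Then $\mathrm E[R_m]\le\ln D+C$ for an absolute constant $C$.*

Once the number of mistakes exceeds $D$, uniform convergence already gives a constant factor. The harmonic sum can therefore be cut off at $D$.

PROOF: Write $1/(k+1)=\varphi(k)+\psi(k)$, where $\psi(k)=\min\{1/(k+1),1/D\}$. The function $\varphi$ is nonnegative, nonincreasing and convex, and its sum is at most $1+\ln D$. By Theorem 3.1, it contributes at most $1+\ln D$ to $\mathrm E[R_m]$.

To handle $\psi$, let $Z=m\sup_{h}\max\{0,\epsilon(h)-2\hat\epsilon(h)\}$. If $Z>s>0$, then some $h$ has

$$
\epsilon(h)-\hat\epsilon(h)>\epsilon(h)/2>\tfrac12\sqrt{s/m}\,\sqrt{\epsilon(h)}.
$$

Theorem 2.1 gives $\Pr[Z>s]\le4(2em/d)^de^{-s/16}$, and so $\mathrm E[Z]=O(D)$.

Fix $S=S_m$ and let $\bar K=\mathrm E[K_m\mid S]$. Since $A$ is conservative, $p(S,z_i)\le p(S^i,z_i)$; this is the training error overestimation of [10]. The expected number of training mistakes is thus at most $\bar K$, so $\mathrm E[m\epsilon_m\mid S]\le2\bar K+Z$. By (1), $\mathrm E[\psi(K_m)\mid S]\le\min\{1/\bar K,1/D\}$. Conditional independence now gives $m\,\mathrm E[\epsilon_m\psi(K_m)]\le2+\mathrm E[Z]/D=O(1)$. □(Theorem 4.1)

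### 4.2 Application to Bayesian Algorithms

At positive temperature, the edges of the tournament can be kept noisy. This removes all dependence on $m$.

**THEOREM 4.2** *For a Bayesian algorithm with any prior and temperature $T>0$, $\mathrm E[R_m]\le2+1/T$.*

PROOF: The derivation of (7) used no property of the probabilities $\pi_{ij}$ other than (6). The density in (3) is at most $1/\theta$, so $b_{ij}\ge\theta a_j$. Let $\kappa=\theta/(1+\theta)<1/2$, and replace each $\pi_{ij}$ by the nearest point of $[\kappa,1-\kappa]$. Since $\kappa\le\theta$, (6) still holds.

The orientation can now be generated in two steps. First draw a base tournament with edge probabilities $(\pi_{ij}-\kappa)/(1-2\kappa)$. Then reverse each edge independently with probability $\kappa$.

Condition on $V$ and on the base tournament, and let $n=|V|$. By (1), a vertex $i\in V$ with base out-degree $s$ within $V$ has

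$$
\mathrm E\Big[\frac1{s_i+1}\Big]=g(s):=\int_0^1(1-(1-\kappa)v)^s(1-\kappa v)^{n-1-s}\,dv.
$$

The function $g$ is a mixture of exponentials in $s$, and hence convex. By Lemma 2.1, the sum over $i\in V$ is at most

$$
\sum_{s=0}^{n-1}g(s)=\int_0^1\frac{(1-\kappa v)^n-(1-(1-\kappa)v)^n}{(1-2\kappa)v}\,dv=\frac1{1-2\kappa}\int_\kappa^{1-\kappa}\!\!\int_0^1n(1-yv)^{n-1}\,dv\,dy.
$$

The inner integral is at most $1/y$. So by (7),

$$
\mathrm E[R_m]\le\frac1{1-2\kappa}\ln\frac{1-\kappa}\kappa=\frac1T\cdot\frac{1+\theta}{1-\theta}=\frac1T+\frac{2/T}{e^{1/T}-1}\le\frac1T+2 .
$$

□(Theorem 4.2)

The results of Section 3 also cover ordinary Bayesian inference with a likelihood. Let each hypothesis be a positive conditional distribution $h(y\mid x)$ on a finite label set, and let $\mu_S$ be the posterior under any prior. A hypothesis predicts by drawing a label from $h(\cdot\mid x)$, so $\epsilon(h)=\mathrm E[1-h(y\mid x)]$. The model need not be well specified. Bayesian logistic regression, Gaussian process classifiers and Bayesian neural networks are all of this form.

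**THEOREM 4.3** *Theorems 3.1, 3.2 and 3.3 hold for the algorithm that draws its hypothesis from this posterior.*

PROOF: Their proofs use only (2). The normalizer in a one-example Bayes update is at most 1, and $ab\ge a+b-1$ for $a,b\in[0,1]$. Hence

$$
1-p(S+z',z)\ge\int h(y\mid x)\,h(y'\mid x')\,d\mu_S(h)\ge1-p(S,z)-p(S,z').
$$

□(Theorem 4.3)

### 4.3 The Exact Dependence on the Confidence

To improve on Markov's inequality, we must compare the counts $K_m$ and $K_{m+1}$ on the two sides of (4). The next lemma makes this possible.

**LEMMA 4.1** *If $A$ is deterministic and conservative, or is Bayesian, then for all $W,z,z'$,*

$$
p(W+z,z')\,\big(1-p(W+z',z)\big)\le p(W,z').
$$

PROOF: In the deterministic case we may assume that $A(W)$ is correct on $z'$, and that $A(W+z')=A(W)$ is correct on $z$. Then $A(W+z)=A(W)$, and the left side is 0.

In the Bayesian case we may assume $T>0$. Let $p=p(W,z')$. Under $\mu_W$, let $\alpha$ be the mass of the hypotheses correct on both examples, and $\xi$ the mass of those that err on $z$ only. Thus $p+\alpha+\xi=1$. After $z$ is added, and before normalizing, the hypotheses that err on $z'$ have weight at most $p$, and the others have weight at least $\alpha$. So $p(W+z,z')(p+\alpha)\le p$. Finally, $\xi\le p(W+z',z)$ by conservativeness, so $p+\alpha\ge1-p(W+z',z)$. □(Lemma 4.1)

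**THEOREM 4.4** *Let $A$ be deterministic and conservative, or Bayesian, and let $L=L(m+1)$. For every $\lambda\ge1$,*

$$
\Pr[R_m\ge\lambda]\le1-e^{-L/\lambda}+\frac{1+\ln(1+\lambda L)}\lambda .
$$

*In particular, for fixed $t>0$, $\Pr[R_m\ge t\ln m]\le1-e^{-1/t}+o(1)$, uniformly over algorithms and distributions.*

PROOF: Define

$$
\Psi(k)=\prod_{j=1}^k\Big(1+\frac1{\lambda j}\Big),\qquad\varphi(k)=\Psi(k+1)-\Psi(k)=\frac{\Psi(k)}{\lambda(k+1)},\qquad M=\Psi(m+1)\le e^{L/\lambda}.
$$

The ratio $\varphi(k+1)/\varphi(k)=1-(1-1/\lambda)/(k+2)$ is at most 1 and nondecreasing. So $\varphi$ is nonincreasing and log-convex, hence convex, and $\Psi$ is concave with increments at most 1. Theorem 3.1 gives

$$
\mathrm E[R_m\Psi(K_m)]/\lambda\le\mathrm E[\Psi(K_m)]+\Delta-1,\qquad\text{where }\Delta=\mathrm E[\Psi(K_{m+1})]-\mathrm E[\Psi(K_m)].
$$

The left side is at least $\mathrm E[\Psi(K_m)\mathbf 1[R_m\ge\lambda]]$. It follows that $1-\Delta\le M\Pr[R_m<\lambda]$, and therefore

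$$
\Pr[R_m\ge\lambda]\le1-e^{-L/\lambda}+\Delta/M.\tag{9}
$$

It remains to bound $\Delta$. Fix $S=S_m$, let $z$ be a fresh example, and put

$$
\Delta(S)=\mathrm E[\Psi(K(S+z))-\Psi(K(S))\mid S],\qquad\bar\epsilon=\mathrm E[\epsilon_m\mid S],\qquad r=\mathrm E[R_m\mid S].
$$

We bound $\Delta(S)$ in two ways.

First fix $z$ as well, and let $q=p(S,z)$. Write $K(S+z)=Q+I$, where $Q$ counts the mistakes on the old examples and $I$ is Bernoulli with mean $q$. Keep each mistake counted by $Q$ independently with probability $1-q$, and let $Q'$ be the number kept. By Lemma 4.1 with $W=S^i$ and $z'=z_i$, the variable $Q'$ is stochastically dominated by $K(S)$. Concavity and $\Psi(0)=1$ give

$$
\mathrm E[\Psi(K(S))]\ge\mathrm E[\Psi(Q')]\ge(1-q)\,\mathrm E[\Psi(Q)]+q\ge\mathrm E[\Psi(Q)]-q(M-1).
$$

Also $\mathrm E[\Psi(Q+I)]\le\mathrm E[\Psi(Q)]+q$. Subtracting and averaging over $z$, we obtain $\Delta(S)/M\le\bar\epsilon$.

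Second, for $k\le m$,

$$
1-\frac{\Psi(k)}M\le\frac1\lambda\sum_{j=k+1}^{m+1}\frac1j\le\frac1\lambda\Big(1+\ln\frac{m+1}{k+1}\Big).
$$

If $\bar\epsilon>0$, then $\mathrm E[(m+1)/(K_m+1)\mid S]=r/\bar\epsilon$, so Jensen's inequality gives $\Delta(S)/M\le(1+\ln(r/\bar\epsilon))/\lambda$.

Use the first bound when $\bar\epsilon\le1/\lambda$ and the second otherwise. In both cases $\Delta(S)/M\le(1+\ln(1+\lambda r))/\lambda$. By Theorem 3.2, $\mathrm E[r]\le L$. One more application of Jensen's inequality, together with (9), completes the proof. □(Theorem 4.4)

### 4.4 Application to $k$-Fold Cross-Validation

Let $m=kn$ with $k\ge2$, and split the sample into $k$ folds of size $n$. Let $K^{\rm fold}$ be the total number of mistakes when each fold is tested on the hypothesis trained on the others. Let $R^{\rm fold}=(m+1)\epsilon_m/(K^{\rm fold}+1)$.

**THEOREM 4.5** *For every conservative algorithm, $R^{\rm fold}\le8\max\{n,L(k+1)\}/\delta$ with probability at least $1-\delta$.*

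PROOF: Section 3 treats "errs on" as an abstract relation. Regard each fold as a single example, on which $h$ errs if it errs on any member. The algorithm is still conservative. Its leave-one-out count is now some $K^\circ\le K^{\rm fold}$, and its error is $\epsilon^\circ=1-(1-\epsilon_m)^n\ge\frac12\min\{n\epsilon_m,1\}$. Note that $m+1\le n(k+1)$.

By Theorem 3.2, except with probability $\delta/2$, we have $(k+1)\epsilon^\circ/(K^\circ+1)\le2L(k+1)/\delta$. When $n\epsilon_m\le1$, this gives $R^{\rm fold}\le4L(k+1)/\delta$.

Next let $x=\delta(k+1)/8$. Theorem 3.1 with $\varphi(j)=\mathbf 1[j+1\le x]$ shows that the event $\{\epsilon^\circ\ge1/2,\ K^\circ+1\le x\}$ has probability at most $4x/(k+1)=\delta/2$. Outside this event, $n\epsilon_m>1$ implies $R^{\rm fold}\le n(k+1)/x=8n/\delta$. □(Theorem 4.5)

## 5 Lower Bounds

We prove five results:

- Theorems 3.2 and 4.4 are asymptotically exact.
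- The sum in Theorem 3.3 has the right order.
- The dependence on the VC dimension and the temperature is optimal up to constants.
- The fold size cannot be removed from Theorem 4.5.
- Error stability and training error overestimation cannot replace conservativeness.

In all the constructions every label is 0. Most use the following *coordinate model*. The input has independent boolean coordinates, and the hypotheses are $h_s(x)=x_s$, ordered by $s$. Unless stated otherwise, the zero function is appended as a last hypothesis, and the algorithm outputs the first consistent hypothesis. This is an ordered minimizer with no penalty.

In this model, the mistakes of different hypotheses are independent. A hypothesis with error $a/m\le1/2$ is consistent with probability

$$
q(a)=(1-a/m)^m\in[4^{-a},e^{-a}],
$$

and makes exactly one mistake with probability $a\,q(a)/(1-a/m)$. If $A(S^i)$ errs on $z_i$, then it precedes $A(S)$, and $z_i$ is its only mistake on $S$. Consequently

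$$
K_m\le\#\{\text{hypotheses that precede }A(S_m)\text{ and make exactly one mistake on }S_m\}.\tag{10}
$$

The idea is to let the errors grow geometrically along the order. The hypotheses counted in (10) then mostly come from a short stretch just before the output.

**THEOREM 5.1** *Fix $t>0$. Taking suprema over distributions and ordered minimizers,*

$$
\lim_{m\to\infty}\ \sup\Pr[R_m\ge t\ln m]=1-e^{-1/t},\qquad\lim_{m\to\infty}\ \frac{\sup\mathrm E[R_m]}{\ln m}=1.
$$

*The same holds for Bayesian algorithms. The lower bounds hold in the realizable case.*

Thus the smallest factor valid at a fixed confidence $1-\delta$ is $(1+o(1))\ln m/\ln\frac1{1-\delta}$.

PROOF: The upper bounds are Theorems 4.4 and 3.2. Fix $0<v<1/t$, and choose $\rho>1$ so close to 1 that $(\rho-1)/(\rho^2\ln\rho)>vt$. Let $a_\ell=\rho^\ell\ln^2m$, and let $G$ be the largest $\ell$ with $a_\ell\le m/\ln m$. Then $G=(1+o(1))\ln m/\ln\rho$. Put $w=v/G$.

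Use the coordinate model with consecutive groups $\ell=1,\dots,G$. Group $\ell$ has $N_\ell=\lceil w/q(a_\ell)\rceil$ hypotheses, each with error $a_\ell/m$. With probability at least $1-e^{-v}$, some group contains a consistent hypothesis. Since $q(a_\ell)\le e^{-\ln^2m}=o(w)$, we have $N_\ell\,q(a_\ell)=(1+o(1))w$ uniformly in $\ell$.

Let $J_\ell$ be the number of hypotheses in groups $1,\dots,\ell$ with exactly one mistake. It is a sum of independent Bernoulli variables, with mean at most $(1+o(1))y_\ell$, where $y_\ell=wa_\ell\rho/(\rho-1)$. The $y_\ell$ grow geometrically from $y_1=\Omega(\ln m)$. By Chebyshev's inequality, the probability that $J_\ell+1>\rho y_\ell$ for some $\ell$ is $\sum_\ell O(1/y_\ell)=o(1)$.

If this does not happen and the output lies in group $\ell$, then (10) gives

$$
R_m\ge\frac{a_\ell}{\rho y_\ell}=\frac{(\rho-1)G}{\rho^2v}\ge t\ln m
$$

for large $m$. Letting $v\to1/t$ proves the first limit. The second follows because $t(1-e^{-1/t})\to1$ as $t\to\infty$.

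For Bayesian algorithms, take $T=0$ and give the $s$th hypothesis prior weight proportional to $\gamma^s$. For fixed $m$, the distribution of $(\epsilon_m,K_m)$ converges to that of the ordered minimizer as $\gamma\to0$. □(Theorem 5.1)

Next is the converse to Theorem 3.3.

**THEOREM 5.2** *Let $0<u_0\le\dots\le u_m$, and let $\sigma=\sum_{k:\,u_k\le m/2}1/u_k$. There is an ordered minimizer and a realizable distribution with $\Pr[\epsilon_m\ge u_{K_m}/m]\ge c\min\{1,\sigma\}$, where $c>0$ is an absolute constant.*

For a fixed infinite sequence $u$, the worst failure probability over all sample sizes is therefore $\Theta(\min\{1,\sum_k1/u_k\})$. In particular, the dependence on $1/\delta$ in Section 3 is necessary.

PROOF: We may assume $u_0\le m/2$. If $u_0<5$, use one coordinate with error $u_0/m$. It is consistent with probability at least $4^{-5}$, and then $K_m=0$.

Now let $u_0\ge5$. For each $j\ge0$ with $2^j-1\le m$ and $a_j:=u_{2^j-1}\le m/2$, create a group of

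$$
N_j=\big\lfloor2^j/(16\,a_j\,q(a_j))\big\rfloor
$$

hypotheses with error $a_j/m$. The quantity being rounded is at least $e^5/80>1$, so $N_jq(a_j)\ge2^j/(32a_j)$. By monotonicity, $\sigma\le\sum_j2^j/a_j$. Hence some group contains a consistent hypothesis with probability at least $1-e^{-\sigma/32}$.

Condition on the identity of the first consistent hypothesis, and suppose that it lies in group $j$. An earlier hypothesis in group $l$ now makes exactly one mistake with probability at most $2a_lq(a_l)/(1-q(a_l))\le4a_lq(a_l)$. By (10), the conditional mean of $K_m$ is at most $\sum_{l\le j}2^l/4\le2^j/2$. So with conditional probability at least $1/2$, we have $K_m\le2^j-1$, and then $u_{K_m}\le a_j=m\epsilon_m$. □(Theorem 5.2)

The following theorem matches Theorems 4.1 and 4.2 simultaneously. It shows that even in VC dimension 1 the factor is unbounded, growing as $\log\log m$.

**THEOREM 5.3** *There is an absolute constant $c>0$ with the following property. For all $1\le d\le m$ and $T\ge0$, there is a distribution and a Bayesian algorithm at temperature $T$, over a class of VC dimension at most $d$, such that with probability at least $1/32$,*

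$$
R_m\ge c\,\big(1+\min\{\ln D,\,1/T\}\big),\qquad D=d\ln(em/d).
$$

*The bound for $T=0$ is also attained by an ordered minimizer.*

PROOF: A single hypothesis with error 1 has $R_m=1$, so we may assume that the minimum is large. Let $G$ be the largest integer with

$$
4^G\le m/4,\qquad4^G\le\max\{d/2,\log_8m\},\qquad6G\le1/T.
$$

Since $D\le m$ and $D\le d(1+\ln m)$, we have $G\ge1$ and $G=\Omega(\min\{\ln D,1/T\})$.

Put $w=1/(8G)$. For $\ell=1,\dots,G$, let $a_\ell=2^{G+\ell}$, and take $N_\ell=\lfloor w/q(a_\ell)\rfloor$ hypotheses with error $a_\ell/m\le1/4$. We omit the zero function. Since $q(a_\ell)\le w$, we have $w/2\le N_\ell\,q(a_\ell)\le w$. The total number of hypotheses is $N\le4^{4^G}$.

If $4^G\le d/2$, use independent coordinates; then $N\le2^d$, so the VC dimension is at most $d$. Otherwise $N\cdot4^G\le8^{4^G}\le m$. In this case we take the hypotheses to be indicators of disjoint sets, and the VC dimension is at most 1.

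Give each hypothesis in group $\ell$ prior weight proportional to $4^{-\ell}$. Ratios of prior weights are then at most $4^G$. Also $\theta\le256^{-G}$, so

$$
e^{2a\theta}-1\le4\cdot64^{-G}\qquad\text{for }0\le a\le4^G.\tag{11}
$$

Fix $h_s$ in group $\ell$, and condition on its being consistent. Let $h_t$ be another hypothesis, with error $a/m$, and let $e_t$ be its number of mistakes. In either model, $e_t$ is binomial with a success probability $\eta$ satisfying $\eta\ge a/m$ and $\eta/(1-\eta)\le2a/m$. Hence

$$
\Pr[e_t=j]\le q(a)\,(2a)^j/j!\,.\tag{12}
$$

The posterior probability of $h_t$ is at most $\min\{1,4^G\theta^{e_t}\}$, where $0^0=1$. By (11) and (12), the output differs from $h_s$ with probability at most $Gw(1+4\cdot16^{-G})\le1/4$.

Next we bound the leave-one-out count. If $h_t$ errs on $z_i$, we bound its posterior probability on $S^i$ by comparing it with $h_s$. Summing over $i$ gives

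$$
\mathrm E[K_m\mid S]\le\sum_{t:\,e_t\ge1}e_t\min\Big\{1,\frac{\mathcal P(h_t)}{\mathcal P(h_s)}\,\theta^{e_t-1}\Big\}.\tag{13}
$$

By (12), the terms with $e_t=1$ have total expectation at most

$$
\sum_{l=1}^G2wa_l\min\{1,4^{\ell-l}\}\le6wa_\ell .
$$

By (11) and (12), the terms with $e_t\ge2$ have total expectation at most

$$
4^G\sum_{l=1}^G2wa_l\,(e^{2a_l\theta}-1)\le16\,w\,4^{-G}\le wa_\ell .
$$

So $K_m\le28wa_\ell$ with conditional probability at least $3/4$.

Removing the conditioning, with probability at least $q(a_\ell)/2$ the output is $h_s$ and $K_m\le28wa_\ell$. These events are disjoint for different $s$, and their total probability is at least $Gw/4=1/32$. On each of them, $K_m+1\le3.5\,a_\ell/G+1\le4a_\ell/G$, so $R_m\ge G/4$.

The same argument applies to the minimizer that orders the hypotheses by group. Its output differs from $h_s$ only if another hypothesis is consistent, and (13) follows from (10). □(Theorem 5.3)

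We turn to $k$-fold cross-validation. With ten folds, the next theorem gives a bounded *total number* of test mistakes for a hypothesis whose error is $1/2$.

**THEOREM 5.4** *For all $k\ge2$ and $n\ge1$, there is a distribution and an ordered minimizer such that with probability at least $1/4$, both $\epsilon_m=1/2$ and $K^{\rm fold}=O(k)$. On this event $R^{\rm fold}=\Omega(n)$.*

PROOF: Use the coordinate model. For each $j\ge1$ with $2^j\le n/2$, let $q_j=(1-2^j/n)^m\le2^{-j-1}$, and take a group of $\lfloor2^{-j-1}/q_j\rfloor$ hypotheses with error $2^j/n$. End with an infinite group with error $1/2$. With probability at least $1/2$, no finite group contains a consistent hypothesis, and then $\epsilon_m=1/2$ almost surely.

When a fold is removed, the expected number of consistent hypotheses in group $j$ is at least $2^{-j-2}(1-2^j/n)^{-n}\ge2^{-j-2}e^{2^j}$. The first group has error at most $2/n$, and the group following group $j$ has error at most $2^{j+1}/n$. So the hypothesis trained without a fold has expected error at most

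$$
\frac1n\Big(2+\sum_{j\ge1}2^{j+1}\exp\big(-2^{-j-2}e^{2^j}\big)\Big)=\frac Cn .
$$

Thus $\mathrm E[K^{\rm fold}]\le Ck$, and $K^{\rm fold}\le4Ck$ with probability at least $3/4$. □(Theorem 5.4)

Finally, some restriction on tie-breaking is essential. The example below adds memorization to the construction in Theorem 5.4 of [10], for whose final form the authors credit Kahale. It satisfies both of their conditions perfectly.

**THEOREM 5.5** *There is a distribution and a symmetric training error minimizer whose hypothesis always has training error 0 and true error $1/2$, but for which $K_m=0$ with probability $1/2$.*

PROOF: Let the inputs be uniform on $\mathbb R/\mathbb Z$, and let $H$ consist of the indicators of half-circles with finitely many points removed. On a sample with inputs $x_j$, the algorithm predicts 1 at $x$ exactly when $x$ is not a sample point and $x+\sum_jx_j\in[0,1/2)$ modulo 1. Almost surely, $A(S^i)$ errs on $z_i$ exactly when $\sum_{j=1}^mx_j\in[0,1/2)$ modulo 1. This event is the same for every $i$, and has probability $1/2$. □(Theorem 5.5)

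## 6 Extensions and Open Problems

Since Section 3 uses only the relation "errs on", it applies to any zero-one loss. For example, it applies to an optimization problem with random constraints and a unique optimum, where a solution errs on the constraints it violates. There it bounds the violation probability by the number of support constraints, with no convexity or non-degeneracy assumption.

Our bounds are one-sided, and they must be. Suppose that $H$ contains one hypothesis that is always wrong, with penalty 0, and one that is always right, with penalty $m-1/2$. Then $\hat\epsilon_{\rm cv}=1$ while $\epsilon_m=0$. This also shows that conservative algorithms need not be error stable.

Several questions remain. For errors of constant size we have not found the exact constant: by (8) and the example in the introduction, the worst-case probability of a perfect leave-one-out score with true error at least $1/2$ lies between $1/(m+1)$ and $2/(m+1)$. We do not know whether Theorem 4.4 holds for every randomized conservative algorithm. Most importantly, it would be useful to know whether algorithms such as regularized gradient descent satisfy an approximate form of (2) that is strong enough to give a dimension-free guarantee.
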